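\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MEM}{\mathrm{MEM}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ii}{\mathrm{i}}

\title{The cost of certainty in convex optimization with quantum oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polylogarithmically many quantum membership queries suffice to separate a point from a convex body in $\R^n$. We determine how far this result can be improved. Consider algorithms that are correct with probability at least $2/3$, wrong with probability at most $\rho$, and otherwise give up. Suppose that the required relative accuracy is $2^{-\ell}\leq 1/n$, the ratio of the outer and inner radius lies between $4$ and $2^\ell$, and the membership oracle has relative precision $2^{-C\ell}$ for a large constant $C$. We show that separation then has quantum query complexity $\Theta(\ell+\min\{n,\log(1/\rho)/\ell\})$. Even with an exact membership oracle, on any finite set of query points, $\Omega(\log n)$ queries are needed for small constant accuracy, and $(n-1)/2$ queries are needed if $\rho=0$.

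The known $\Ot(n)$-query quantum algorithms for optimization call separation about $n$ times, which suggests that their speed-up also vanishes at $\rho=0$. We show that it survives. We construct certificates of approximate optimality that can be found with $\Ot(n)$ quantum membership queries and checked with $\Ot(n)$ classical ones, using an oracle of inverse quasi-polynomial precision.
\end{abstract}

\section{Introduction}

An algorithm for convex optimization usually delivers more than a good point. Cutting-plane and interior-point methods end with a dual solution, which proves that no much better point exists. Quantum algorithms, on the other hand, obtain their information from measurements and are typically right only with high probability. How much of their advantage remains if we ask for answers that are almost never wrong, or never wrong?

We study this question in the oracle model of Gr\"otschel, Lov\'asz, and Schrijver~\cite{GLS}. An unknown convex body satisfies $B(0,r)\subseteq K\subseteq B(0,R)\subseteq\R^n$ and is accessed through a membership oracle of precision $\eps$. We want to separate a given point from $K$, or to maximize a linear function over $K$, with accuracy $\eta\leq r$. Throughout we write
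\[
\ell:=\log_2(nR/\eta),
\]
and $\Ot(\cdot)$ hides powers of $\ell$. Lee, Sidford, and Vempala~\cite{LSV} solve these two problems with $\Ot(n)$ and $\Ot(n^2)$ classical queries. Van Apeldoorn, Gily\'en, Gribling, and de Wolf~\cite{AGGW}, and independently Chakrabarti, Childs, Li, and Wu~\cite{CCLW}, reduced these numbers to $\Ot(1)$ and $\Ot(n)$ on a quantum computer. More precisely, \cite[Theorem~23]{AGGW} separates with error probability $\rho$ using $O(\log(n/\rho)(\ell+\log(1/\rho)))$ queries, to an oracle whose $\eps$ is proportional to $\rho$.

Our main result (Sections~\ref{sec:lower} and~\ref{sec:sep}) is the quantum query complexity of separation, up to a constant factor. We allow an algorithm to give up, as long as it is correct with probability at least $2/3$ and wrong with probability at most $\rho$. If $r\leq R/4$, $\eta\leq R/n$, and $\eps=2^{-C\ell}R$ for a large constant $C$, then the complexity is
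\begin{equation}\label{eq:main}
\Theta\Big(\ell+\min\Big\{n,\frac{\log(1/\rho)}{\ell}\Big\}\Big).
\end{equation}
So the exponential speed-up shrinks steadily as $\rho$ decreases, and at $\rho=2^{-n}$ only powers of $\ell$ are left of it. For $\rho=1/3$ and for $\rho=0$ the bound holds more generally: $\eta/R$ may be a small constant, and the oracle may be exact. In particular, the $\Ot(1)$ of~\cite{AGGW,CCLW} cannot be made independent of the dimension.

The main difficulty is the lower bound for small $\rho$. Our hard bodies are cut out by a single unknown halfspace. Any two of them that need different answers can be told apart with certainty by one query, so the proof has to use all the halfspaces together. We do this with an identity derived from the Steiner decomposition of a polyhedron. It expresses the acceptance probability on one halfspace through derivatives of the acceptance probability on random, distant halfspaces.

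Our second result (Section~\ref{sec:opt}) concerns optimization. A dual solution can involve about $n$ hyperplanes, and finding a single hyperplane without error costs $\Omega(n)$ queries. One might therefore expect zero-error optimization to cost $n^2$ queries. We show that $\Ot(n)$ quantum queries suffice, provided that $\eps\leq 2^{-C\ell^2}R$. The algorithm chooses its hyperplanes so that they can share the queries that verify them. This also has a purely classical consequence: at this precision, approximate optimality always has a certificate that can be checked with $\Ot(n)$ membership queries. Table~\ref{tab} summarizes the bounds. All of them count queries only.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $\rho=1/3$ & $0<\rho<1/3$ & $\rho=0$\\\hline
$\MEM\to\SEP$ & $\bm{\Theta(\ell)}$ & $\bm{\Theta(\ell+\min\{n,\log(1/\rho)/\ell\})}^{*}$ & $\bm{\Theta(\ell+n)}$\\
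$\MEM\to\OPT$ & $\widetilde\Theta(n)$ & $\bm{\Ot(n)}^{\dagger}$ & $\bm{\Ot(n)}^{\dagger}$
\end{tabular}
\caption{Quantum query complexity for $\eta\leq r\leq R/4$, small $\eta/R$, and $\eps\leq2^{-C\ell}R$. New bounds are in bold. The entry marked $*$ assumes $\eta\leq R/n$ and $\eps=2^{-C\ell}R$. The entries marked $\dagger$ assume $\eps\leq2^{-C\ell^2}R$.}
\label{tab}
\end{table}

\paragraph{Related work.}
The bounded-error complexity of optimization was recently settled up to logarithmic factors. Childs~\cite{Childs} and Augustino et al.~\cite{Aug} proved nearly linear quantum lower bounds, so the dependence on $n$ in our zero-error algorithm is nearly optimal. Vempala~\cite{Vem} proved a nearly quadratic randomized lower bound; see~\cite{Ker,ZZQL} for function-value oracles. These works do not address quantum separation or small error probabilities. Krivcenko, Nguyen, and de Wolf~\cite{KNW} combine binary search with Jordan's gradient algorithm~\cite{Jor} to learn halfspaces. Our Lemma~\ref{lem:jordan} uses the same combination and is a small modification of the algorithm of~\cite{AGGW}. The study of small-error and zero-error quantum query complexity through polynomials goes back to Buhrman et al.~\cite{BCWZ}. Certificates of optimality built from \emph{trusted} subgradients were studied by Nemirovski, Onn, and Rothblum~\cite{NOR}, whereas ours rely only on membership queries. We credit other ingredients where we use them.

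\section{Preliminaries}\label{sec:prelim}

We assume $n\geq2$. Norms are Euclidean unless marked otherwise. We write $B(K,\eps)$ for the set of points within distance $\eps$ of $K$, and $B(K,-\eps):=\{x:B(x,\eps)\subseteq K\}$. For a convex function $\phi:\R^k\to\R$ and $t>0$, let
\[
\Delta^{(t)}\phi(z):=\sum_{i=1}^k\frac{\phi(z+te_i)-2\phi(z)+\phi(z-te_i)}{t^2}.
\]
Every term of this sum is nonnegative. Let $\nabla^{(t)}\phi(z)$ be the vector with entries $(\phi(z+te_i)-\phi(z-te_i))/(2t)$.

\begin{lemma}[{\cite[Lemmas 11 and 17]{AGGW}}]\label{lem:laplace}
Let $\phi:\R^k\to\R$ be convex and $L$-Lipschitz. If $z$ is uniform in an axis-parallel cube of side $2a$ and $t\leq a$, then $\E\,\Delta^{(t)}\phi(z)\leq kL/a$. Moreover, for every $z$ and every $u$ with $\nrm{u}_1\leq t$,
\[
|\phi(z+u)-\phi(z)-\ip{\nabla^{(t)}\phi(z)}{u}|\leq t^2\Delta^{(t)}\phi(z)/2 .
\]
\end{lemma}

\subsection{Oracles and error probabilities}

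The set $K$ is always closed and convex, with $B(0,r)\subseteq K\subseteq B(0,R)$ for known $r$ and $R$, and $0<\eta\leq r$.

\begin{definition}[Membership oracle]
A $\MEM_\eps$ oracle for $K$ is a Boolean function that answers ``yes'' only on points of $B(K,\eps)$, and ``no'' only on points outside $B(K,-\eps)$. It is \emph{exact} if $\eps=0$.
\end{definition}

A quantum query adds the answer to a qubit. As in~\cite{AGGW}, the query register is finite-dimensional. The finite set of points that it can hold is otherwise arbitrary and may depend on all the parameters. Our algorithms round their query points to a fine grid, which we absorb into $\eps$. An algorithm has to work for every $\MEM_\eps$ oracle, so a lower bound for the exact oracle holds for all $\eps$.

\begin{definition}[Separation and optimization]
In the problem $\SEP_\eta$ we are given $y\in\R^n$. A correct answer is either the true assertion $y\in B(K,\eta)$, or the true assertion $y\notin B(K,-\eta)$ together with a unit vector $g$ such that $\ip gx\leq\ip gy+\eta$ for all $x\in B(K,-\eta)$.

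In the problem $\OPT_\eta$ we are given a unit vector $c$. A correct answer is a point $y\in B(K,\eta)$ such that $\ip cx\leq\ip cy+\eta$ for all $x\in B(K,-\eta)$.
\end{definition}

\begin{definition}[Error]
Let $\rho\in[0,1/3]$. An algorithm has \emph{error $\rho$} if on every input it gives a correct answer with probability at least $2/3$, gives an incorrect answer with probability at most $\rho$, and otherwise gives up.
\end{definition}

Algorithms that never give up, such as those of~\cite{AGGW}, are a special case. Conversely, restarting until there is an answer multiplies the error probability and the expected number of queries by at most $3/2$.

\section{Lower bounds}\label{sec:lower}

In this section we assume $r\leq R/4$ and $\eta\leq\eta_0R$, where $\eta_0\leq1/200$ is a sufficiently small absolute constant. We prove three lower bounds on the number of quantum membership queries needed for $\SEP_\eta$.
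\begin{itemize}
\item For error $0$ it is at least $(n-1)/2$, even if the oracle is exact.
\item For error $\rho$ it is $\Omega(\min\{n\log(R/\eta),\log(1/\rho)\}/\log(nR/\eps))$, if $0<\eps\leq\eta$.
\item For error $1/3$ it is $\Omega(\ell)$, even if the oracle is exact.
\end{itemize}

We scale so that $R=2$, and we only use bodies that contain $B(0,1/2)$. For these, $(1-2\eta)K\subseteq B(K,-\eta)$. Hence a correct hyperplane $g$ for the point $y$ satisfies
\begin{equation}\label{eq:valid}
\ip g{x}\leq\ip gy+5\eta\qquad\text{for all }x\in K.
\end{equation}
Let $m:=n-1$. For $h\in\R^m$ with $\nrm h\leq1/2$, define
\[
K_h:=\{(x,z)\in\R^m\times\R:\ \nrm x\leq1,\ -1\leq z\leq1+\ip hx\}.
\]
This body lies between $B(0,1/2)$ and $B(0,2)$.

\begin{lemma}\label{lem:decode}
A correct answer to $\SEP_\eta$ for $K_h$ and $y=(0,1+2\eta)$ contains a vector $g=(g',g_n)$ with $g_n\neq0$, and $\hat h:=-g'/g_n$ satisfies $\nrm{\hat h-h}\leq14\eta$.
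\end{lemma}
\begin{proof}
The distance from $y$ to $K_h$ is at least $2\eta/\sqrt{5/4}>\eta$, so the answer contains a hyperplane. Applying~\eqref{eq:valid} to the points $(x,1+\ip hx)$ with $\nrm x\leq 1$ gives $\nrm{g'+g_nh}\leq7\eta$. Therefore $1\leq\nrm{g'}+|g_n|\leq\frac32|g_n|+7\eta$, which implies $|g_n|\geq1/2$.
\end{proof}

Fix a $T$-query algorithm with error $\rho$ and run it on this $y$. Say that it \emph{accepts} if it outputs a hyperplane with $g_n\neq0$ and $\nrm{\hat h}\leq28\eta$. By Lemma~\ref{lem:decode},
\begin{equation}\label{eq:accept}
\Pr[\text{accept}]\geq\tfrac23\ \text{ if }\nrm h\leq14\eta,\qquad
\Pr[\text{accept}]\leq\rho\ \text{ if }42\eta<\nrm h\leq\tfrac12 .
\end{equation}
In particular $T\geq1$.

We answer ``no'' to all queries $(x,z)$ with $\nrm x>1$ or $z<-1$. Index the other query points as $(x_j,z_j)$, $j\in I$, and encode the answers by bits $b_j$ as follows. If $z_j\leq1$, then $b_j=1$ means ``yes'', and we put $a_j:=-x_j$ and $t_j:=1-z_j$. If $z_j>1$, then $b_j=1$ means ``no'', and we put $a_j:=x_j$ and $t_j:=z_j-1$. In both cases $\nrm{a_j}\leq1$ and $t_j\geq0$. The exact oracle for $K_h$ has $b_j=1$ if $\ip h{a_j}<t_j$, and $b_j=0$ if $\ip h{a_j}>t_j$. A $\MEM_\eps$ oracle may choose $b_j$ freely if $|\ip h{a_j}-t_j|<\eps$.

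By the polynomial method~\cite{BBCMW}, the acceptance probability is a multilinear polynomial $p(b)$ of degree at most $d:=2T$. It takes values in $[0,1]$ on $\{0,1\}^I$, and hence on $[0,1]^I$.

\subsection{Lower bound for SEP with zero error}

The next proof uses that polyhedra containing a line are invisible to the Fourier transform, an idea familiar from the theory of valuations~\cite{Bar}.

\begin{theorem}\label{thm:zero}
Let $r\leq R/4$ and $\eta\leq\eta_0R$. Every quantum algorithm for $\SEP_\eta$ with error $0$ makes at least $(n-1)/2$ queries, even to an exact membership oracle.
\end{theorem}
\begin{proof}
For the exact oracle, each $b_j$ is constant or is the indicator of a halfspace in $h$. Substituting into $p$ gives a function $P$ on $\R^m$ that is a finite sum of terms, each depending on at most $d$ linear forms in $h$. Suppose that $d<m$. Then the $i$th term is invariant under translation by some $v_i\neq0$, and we may take $\sum_i\nrm{v_i}\leq\eta$. The operator $\mathcal D:=\prod_i(S_{v_i}-1)$, where $S_v$ is translation by $v$, annihilates $P$.

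Let $P_0$ equal $P$ on $B(0,1/2)$ and $0$ elsewhere. By~\eqref{eq:accept} it is supported in $B(0,42\eta)$. We have $\mathcal DP_0(h)=\mathcal DP(h)=0$ if $\nrm h\leq1/2-\eta$, and $\mathcal DP_0(h)=0$ if $\nrm h>43\eta$. So $\mathcal DP_0=0$ everywhere. Taking Fourier transforms gives $\prod_i(e^{\ii\ip{v_i}{\omega}}-1)\,\widehat{P_0}(\omega)=0$. The product is nonzero for almost every $\omega$, so $P_0=0$ almost everywhere. This contradicts $P_0\geq2/3$ on $B(0,14\eta)$.
\end{proof}

\subsection{Lower bound for SEP with small error}

The operator $\mathcal D$ has one factor for each monomial of $p$, so the above proof tolerates almost no error. We now replace it by an identity whose cost does not depend on the number of query points. It comes from partitioning space according to the nearest face of a polyhedron, as in the proof of Steiner's formula~\cite{Sch}.

For $S\subseteq I$, let $G_S$ be the Gram matrix of $(a_j)_{j\in S}$, with $\det G_\emptyset=1$, and let $\partial_S:=\prod_{j\in S}\partial/\partial b_j$.

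\begin{lemma}\label{lem:steiner}
Let $(a_j)_{j\in I}$ be finitely many vectors in $\R^m$. Let $(\tau_j)_{j\in I}$ be independent random variables with bounded densities $\nu_j$, supported in a compact subset of $(0,\infty)$. For $h,w\in\R^m$ put
\[
\bar b_j(h):=\Pr[\ip h{a_j}\leq\tau_j],\qquad
u_j(h,w):=\frac{\nu_j(\ip h{a_j})}{\ip h{a_j}+\ii\ip w{a_j}},
\]
where $u_j:=0$ if the numerator vanishes. If $h$ and $w$ are independent standard Gaussian vectors, then every multilinear polynomial $p$ satisfies
\begin{equation}\label{eq:steiner}
p(1,\dots,1)=\E_{h,w}\sum_{S\subseteq I}\det(G_S)\,\Big(\prod_{j\in S}u_j(h,w)\Big)\,(\partial_Sp)(\bar b(h)).
\end{equation}
\end{lemma}
\begin{proof}
By linearity we may take $p=\prod_{j\in A}b_j$. The polyhedron $Q:=\{h:\ip h{a_j}\leq\tau_j\text{ for all }j\in A\}$ contains $0$, so it is nonempty. For $S\subseteq A$, let $F_S$ be the set of points of $Q$ at which the constraints in $S$ are tight. Almost surely $F_S$ is empty whenever $(a_j)_{j\in S}$ is linearly dependent. Such $S$ contribute nothing to~\eqref{eq:steiner} either, so we ignore them.

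A point has $h$ as its nearest point in $Q$ exactly when it equals $h$ plus a nonnegative combination of the $a_j$ that are tight at $h$. The coefficients are unique by linear independence. Hence the sets $\{h+\sum_{j\in S}y_ja_j:h\in F_S,\ y>0\}$ partition $\R^m$. Let $\mathcal N$ be the standard Gaussian density. Since $F_S$ is orthogonal to the $a_j$ with $j\in S$,
\[
1=\sum_{S\subseteq A}\sqrt{\det G_S}\int_{F_S}\int_{y>0}\mathcal N\Big(h+\sum_{j\in S}y_ja_j\Big)\,dy\,dh ,
\]
where the outer integral is $(m-|S|)$-dimensional.

Now average over $\tau$. The coordinates in $A\setminus S$ turn the remaining constraints of $F_S$ into the factor $\prod_{j\in A\setminus S}\bar b_j(h)=(\partial_Sp)(\bar b(h))$. For $j\in S$ we substitute $\tau_j=\ip h{a_j}$. This makes the integral over $h$ full-dimensional and contributes a second Jacobian $\sqrt{\det G_S}$. We obtain
\[
1=\sum_{S\subseteq A}\det(G_S)\int_{\R^m}(\partial_Sp)(\bar b(h))\prod_{j\in S}\nu_j(\ip h{a_j})\int_{y>0}\mathcal N\Big(h+\sum_{j\in S}y_ja_j\Big)\,dy\,dh .
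\]
Finally, $\mathcal N(h+v)=\mathcal N(h)\,\E_w\,e^{-\ip hv-\ii\ip wv}$ for every $v$. Wherever the integrand is nonzero we have $\ip h{a_j}>0$ for all $j\in S$. There the inner integral equals $\mathcal N(h)\,\E_w\prod_{j\in S}(\ip h{a_j}+\ii\ip w{a_j})^{-1}$.
\end{proof}

Apart from the determinant, the weight of $S$ in~\eqref{eq:steiner} is a product over its elements. This allows us to bound the sum by directional derivatives, however many terms it has.

\begin{lemma}\label{lem:markov}
Let $q$ be a real multilinear polynomial of degree at most $d$ with $|q|\leq M$ on $[0,1]^{I'}$. Let $\nrm{a_j}\leq1$, and let $u_j\in\mathbb C$ satisfy $|u_j|\leq U$ for $j\in I'$, where $U\geq 1$. Then for every $b\in[0,1]^{I'}$,
\[
\Big|\sum_{S\subseteq I'}\det(G_S)\Big(\prod_{j\in S}u_j\Big)(\partial_Sq)(b)\Big|\leq2\,(8d^2mU)^d\,M .
\]
\end{lemma}
\begin{proof}
Write $D_v$ for the derivative in direction $v$. For $b,b'$ in the cube, the Markov brothers' inequality on the segment between them gives $|D_{b'-b}\,q(b)|\leq2d^2M$. A real vector $v$ with $\nrm v_\infty\leq1$ is a difference of two points of the cube, so $|D_vq|\leq4d^2M$ on the cube. Iterating this, and splitting each direction into its real and imaginary part, gives $|D_{v_1}\cdots D_{v_k}q|\leq(8d^2U)^kM$ for complex vectors with $\nrm{v_i}_\infty\leq U$.

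Consider the terms with $|S|=k$. Sum over ordered $k$-tuples, expand the determinant over permutations, and expand each inner product over coordinates. This rewrites their sum as
\[
\frac1{k!}\sum_{\pi}\mathrm{sgn}(\pi)\sum_{c\in\{1,\dots,m\}^k}D_{v_1}\cdots D_{v_k}q(b),
\qquad (v_i)_j:=u_j\,(a_j)_{c_i}\,(a_j)_{c_{\pi(i)}} .
\]
Its absolute value is at most $(8d^2mU)^kM$. Now sum over $k=0,\dots,d$.
\end{proof}

\begin{theorem}\label{thm:small}
Let $r\leq R/4$ and $0<\eps\leq\eta\leq\eta_0R$. Every quantum algorithm that solves $\SEP_\eta$ with error $\rho$ using a $\MEM_\eps$ oracle makes
\[
\Omega\Big(\frac{\min\{n\log(R/\eta),\ \log(1/\rho)\}}{\log(nR/\eps)}\Big)
\]
queries.
\end{theorem}
\begin{proof}
The claimed bound is $O(n)$, so assume $T\leq n$. Let $\sigma:=\sqrt{\eta/m}$. Apply Lemma~\ref{lem:steiner} to the acceptance polynomial and the vectors $\sigma a_j$, with $\tau_j$ uniform in the open interval $(t_j+\eps/2,\,t_j+\eps)$. The all-ones string is the exact oracle for $K_0$, so the left side of~\eqref{eq:steiner} is at least $2/3$.

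Fix $h$ and $w$, and let $I':=\{j:\eps/2<\ip{\sigma h}{a_j}-t_j<\eps\}$. For $j\notin I'$ we have $u_j=0$ and $\bar b_j(h)\in\{0,1\}$. For $j\in I'$ we have $|u_j|\leq4/\eps^2$, because $t_j\geq0$. Let $q$ be obtained from $p$ by fixing $b_j=\bar b_j(h)$ for all $j\notin I'$. If $42\eta<\nrm{\sigma h}\leq1/2$, then every Boolean assignment to the remaining variables is a $\MEM_\eps$ oracle for $K_{\sigma h}$. In that case~\eqref{eq:accept} gives $|q|\leq\rho$ on the cube. For all other $h$ we use $|q|\leq1$.

The other $h$ are rare. The Chernoff bound $(\lambda e^{1-\lambda})^{m/2}$ holds for $\Pr[\nrm h^2\leq\lambda m]$ if $\lambda<1$, and for $\Pr[\nrm h^2\geq\lambda m]$ if $\lambda>1$. Taking $\lambda=42^2\eta$ and $\lambda=1/(4\eta)$ shows that they have total probability at most $\eta^{m/4}$, if $\eta_0$ is small enough. Lemma~\ref{lem:markov} now gives
\[
\frac23\leq2\Big(\frac{32d^2m}{\eps^2}\Big)^{d}\big(\rho+\eta^{m/4}\big).
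\]
Since $2\leq d\leq2n$, the theorem follows by taking logarithms.
\end{proof}

\subsection{Lower bound for SEP with bounded error}

To obtain a $\log n$ term we also hide the height of the top facet. A random tilt of that facet is then visible only to queries that come close to the hidden height. We show that the probability of coming close grows by at most a constant factor per query. The argument is an elementary form of the fact that step functions are multipliers on fractional Sobolev spaces~\cite{Str}.

\begin{theorem}\label{thm:log}
Let $r\leq R/4$ and $\eta\leq\eta_0R$. Every quantum algorithm for $\SEP_\eta$ with error $1/3$ makes $\Omega(\log(nR/\eta))$ queries, even to an exact membership oracle.
\end{theorem}
\begin{proof}
First take $h=30\eta k\,e_1$ for an unknown integer $k\in[0,1/(60\eta)]$. A membership query to $K_h$ amounts to one comparison with $k$, and by Lemma~\ref{lem:decode} a correct answer determines $k$. The lower bound for ordered search~\cite{Amb} gives $T=\Omega(\log(1/\eta))$. It remains to show $T=\Omega(\log n)$.

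For $\theta\in[0,1)$ and $\nrm v\leq1/2$, put $t:=(7+\theta)/8$ and
\[
K_{\theta,v}:=\{(x,z):\nrm x\leq1,\ -1\leq z\leq t+\ip vx\}.
\]
We ask to separate $y=(0,9/8)$, which is farther than $\eta$ from all these bodies. If $\nrm v=1/2$, the convex hull of $K_{\theta,v}\cup K_{\theta,-v}$ contains $(0,11/8)$ and $B(0,1/2)$, and hence $B(y,1/11)$. By~\eqref{eq:valid}, no answer is correct for both bodies. Purify the algorithm, and let $\Psi_{\theta,v}$ be its final state. Then $\nrm{\Psi_{\theta,v}-\Psi_{\theta,-v}}\geq1/3$. So for uniform $\theta$, and $v$ uniform on the sphere of radius $1/2$,
\begin{equation}\label{eq:far}
\E\,\nrm{\Psi_{\theta,v}-\Psi_{\theta,0}}\geq1/6 .
\end{equation}

Now consider $v=0$, and view $\theta$ as a point of the circle $\R/\mathbb Z$. Let $\psi_j(\theta)$ be the state just before query $j+1$. Let $\Pi(\theta,w)$ project onto the queries $(x,z)$ for which $8z-7$ is within distance $w$ of $\theta$ on the circle. For $w\in(0,1]$ define
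\[
\alpha_j(w):=\sup_{|s|\leq w}\big(\E_\theta\nrm{\psi_j(\theta+s)-\psi_j(\theta)}^2\big)^{1/2},\qquad
q_j(w):=\big(\E_\theta\nrm{\Pi(\theta,w)\psi_j(\theta)}^2\big)^{1/2}.
\]
The oracles for $\theta$ and $\theta+s$ differ only on the range of $\Pi(\theta,|s|)$, unless $\theta+s$ wraps around, which has probability $|s|$. Hence
\begin{equation}\label{eq:rec1}
\alpha_{j+1}(w)\leq\alpha_j(w)+2q_j(w)+2\sqrt w .
\end{equation}
Next let $w\leq1/160$, and let $s$ be uniform in $[-80w,80w]$. For every $\theta'$ we have $\E_s\,\Pi(\theta'-s,w)\preceq\frac1{80}\Pi(\theta',81w)$. Replacing $\psi_j(\theta)$ by $\psi_j(\theta+s)$ in the definition of $q_j$, and using the triangle inequality, therefore gives
\begin{equation}\label{eq:rec2}
q_j(w)\leq\alpha_j(80w)+q_j(81w)/8 .
\end{equation}
Let $A_j:=\sup_w\alpha_j(w)/w^{1/4}$ and $Q_j:=\sup_wq_j(w)/w^{1/4}$. The latter is finite because there are finitely many query points. From~\eqref{eq:rec2} and $q_j\leq1$ we get $Q_j\leq\max\{4,\,3A_j+\frac38Q_j\}$, so $Q_j\leq5A_j+4$. Then~\eqref{eq:rec1} gives $A_{j+1}+1\leq11(A_j+1)$. Since $A_0=0$, we conclude that $q_j(w)\leq5\cdot11^jw^{1/4}$.

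A query outside the range of $\Pi(\theta,w)$ has different answers for $K_{\theta,v}$ and $K_{\theta,0}$ only if $|\ip vx|>w/8$. By Chebyshev's inequality this has probability at most $16/(mw^2)$ over $v$. The hybrid argument~\cite{BBBV} with $w=m^{-2/5}$ yields
\[
\E\,\nrm{\Psi_{\theta,v}-\Psi_{\theta,0}}\leq2\sum_{j<T}\Big(q_j(w)^2+\frac{16}{mw^2}\Big)^{1/2}\leq2\cdot11^T\,m^{-1/10}.
\]
Together with~\eqref{eq:far} and $T\geq1$, this gives $T=\Omega(\log n)$.
\end{proof}

\section{An optimal algorithm for separation}\label{sec:sep}

From here on we scale so that $r=1$. We work with the gauge $f(x):=\inf\{t>0:x\in tK\}$, which is convex and $1$-Lipschitz and satisfies $f(x)\geq\nrm x/R$. By homogeneity, every subgradient $g^*$ of $f$ at a point $z$ satisfies
\begin{equation}\label{eq:gauge}
\nrm{g^*}\leq1,\qquad\ip{g^*}{z}=f(z),\qquad\ip{g^*}{x}\leq f(x)\ \text{ for all }x .
\end{equation}
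Let $\nrm x\leq D$. With one query we can \emph{compare} $f(x)$ with a number $t$, meaning that we correctly assert one of $f(x)\leq t+D\eps$ and $f(x)\geq t-D\eps$. Indeed, no query is needed unless $\nrm x/R<t<D$, and in that case we query $x/t$. Binary search therefore evaluates $f(x)$ to within $\delta$ using $O(\log(D/\delta))$ queries, provided $\eps\leq\delta/(2D)$. Both procedures are deterministic and always correct.

The algorithm of~\cite{AGGW} takes a median over $O(\log(n/\rho))$ runs of Jordan's algorithm. We use a single run on a finer grid.

\begin{lemma}\label{lem:jordan}
Let $D\geq1$, $\nrm x\leq D$, $\xi,\delta\in(0,1/2)$, and $P:=nD/(\xi\delta)$. There is a known $s\in[P^{-O(1)},\xi]$ such that the following holds. Using $O(\log P)$ quantum queries of precision $P^{-O(1)}$, we can compute a point $z\in B(x,\xi)$ and a vector $g$ that with probability at least $1-\delta$ satisfy
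\begin{equation}\label{eq:flat}
|f(z+u)-f(z)-\ip gu|\leq\xi s\qquad\text{for all }\nrm u\leq s .
\end{equation}
If~\eqref{eq:flat} holds, then $\nrm{g-g^*}\leq\xi$ for every subgradient $g^*$ of $f$ at $z$.
\end{lemma}
\begin{proof}
Let $\Lambda:=3n^{3/2}/(\xi\delta)$, let $M=\Theta(\Lambda)$ be a sufficiently large power of two, and put $t:=\xi\delta/(6nM\Lambda)$ and $s:=t/\sqrt n$. Choose $z$ uniformly from the cube of side $2\xi/\sqrt n$ centered at $x$. By Lemma~\ref{lem:laplace}, $\Delta^{(t)}f(z)\leq\Lambda$ with probability at least $1-\delta/3$. In that case $f(z+u)$ is within $\Lambda t^2/2$ of $f(z)+\ip{g_0}u$ for $\nrm u_1\leq t$, where $g_0:=\nabla^{(t)}f(z)\in[-1,1]^n$.

Let $\tilde f$ be the result of binary search with accuracy $\Lambda t^2/2$. By computing and uncomputing $\tilde f$, prepare
\[
M^{-n/2}\sum_{k\in\{0,\dots,M-1\}^n}\exp\Big(2\pi\ii\,\frac{nM}{4t}\,\tilde f\Big(z+\frac{tk}{nM}\Big)\Big)|k\rangle .
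\]
Up to a global phase, this is within distance $2nM\Lambda t\leq\delta/3$ of the product state with phases $e^{2\pi\ii\ip{g_0}k/4}$. Apply the inverse Fourier transform to each coordinate and measure. On the product state this is phase estimation, which misses a given coordinate of $g_0$ by more than $a$ with probability $O(1/(aM))$~\cite[Section~5.2]{NC}. With $a=\xi/(2\sqrt n)$ and a union bound, the estimate $g$ has $\nrm{g-g_0}\leq\xi/2$ except with probability $\delta/3$. Since $\Lambda t^2/2\leq\xi s/2$, we get~\eqref{eq:flat}. The last claim follows from $\ip{g^*}u\leq f(z+u)-f(z)$.
\end{proof}

To make the error small, we test $g$ classically. One test costs two queries and gains $\ell$ bits of confidence.

\begin{theorem}\label{thm:sep}
There is a constant $C_0$ such that the following holds for $\eta\leq r$ and $\eps\leq2^{-C_0\ell}R$. For every $\rho\in[0,1/3]$, the problem $\SEP_\eta$ can be solved with error $\rho$ using $O(\ell+\min\{n,\log(1/\rho)/\ell\})$ quantum queries to a $\MEM_\eps$ oracle.

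If $\rho>0$ and $\eps\leq(\rho2^{-\ell})^{C_0}R$, then there is also an algorithm with error $\rho$ that never gives up and makes $O(\ell+\log(1/\rho))$ queries.
\end{theorem}
\begin{proof}
If $\nrm y>R$, output $y/\nrm y$. Otherwise query $y$, and stop if the answer is ``yes''. In the remaining case $y\notin B(K,-\eta)$ and $f(y)\geq1-\eps$.

Put $\kappa:=\eta/(8R^2)$ and $\xi:=\kappa2^{-\ell}/(5\sqrt n)$. Apply Lemma~\ref{lem:jordan} at $y$, and fix a subgradient $g^*$ at the resulting point $z$. We claim that $g/\nrm g$ is a correct answer whenever $\nrm{g-g^*}\leq\kappa$. By~\eqref{eq:gauge} we have $\ip{g^*}x\leq1$ on $K$, and $\ip{g^*}y\geq1-\eps-2\xi\geq1-\kappa R$. Hence $\ip g{x-y}\leq3\kappa R$ for $x\in K$, and $R\nrm g\geq\ip gy\geq3/4$. So $g/\nrm g$ separates with accuracy $4\kappa R^2=\eta/2$. Taking $\delta=\rho$ in Lemma~\ref{lem:jordan} proves the second statement.

For the first statement take $\delta=1/3$, and compute $a$ with $|a-f(z)|\leq\xi s$. To test a unit vector $u$, compare $f(z+su)$ with $a+s\ip gu+3\xi s$, with tolerance less than $\xi s$, and do the same for $-u$. The test passes if both comparisons assert the upper bound. If~\eqref{eq:flat} holds, then every test passes. Conversely, a passed test implies $f(z\pm su)-f(z)\leq\pm s\ip gu+5\xi s$, and therefore
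\[
|\ip{g^*-g}{u}|\leq5\xi .
\]
We output $g/\nrm g$ if all tests pass, and give up otherwise. If we test $e_1,\dots,e_n$, then passing implies $\nrm{g-g^*}\leq5\sqrt n\,\xi\leq\kappa$, so the error is $0$. Alternatively, we test $\lceil\log_2(1/\rho)/\ell\rceil$ independent uniform unit vectors. A uniform unit vector satisfies $\Pr[|u_1|\leq\theta]\leq\sqrt n\,\theta$. So if $\nrm{g-g^*}>\kappa$, then each test passes with probability at most $5\sqrt n\,\xi/\kappa=2^{-\ell}$, and the error is at most $\rho$. We use the cheaper of the two options.
\end{proof}

Theorems~\ref{thm:small}, \ref{thm:log}, and~\ref{thm:sep} together give our main result. Here we use that $\log_2(R/\eta)\geq\ell/2$ when $\eta\leq R/n$.

\begin{corollary}
Fix $C\geq\max\{C_0,1\}$. Let $n$ be sufficiently large, $\eta\leq r\leq R/4$, $\eta\leq R/n$, and $\eps=2^{-C\ell}R$. For every $\rho\in[0,1/3]$, the number of quantum $\MEM_\eps$ queries needed to solve $\SEP_\eta$ with error $\rho$ is given by~\eqref{eq:main}, with constants depending only on $C$.
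\end{corollary}

\section{Zero-error optimization using membership queries}\label{sec:opt}

Maximizing $\ip cx$ over $K$ is equivalent to minimizing $f$ on the hyperplane $c+c^\perp$. To prove that a point is nearly optimal, we exhibit subgradients at nearby points whose weighted average nearly vanishes on $c^\perp$. We cannot afford to verify $n$ such subgradients separately.

The idea is easiest to see when the subdifferential is a polytope. Every point of a $k$-dimensional polytope is the midpoint of two points lying in faces whose dimensions add up to at most $k$. (This is a standard property of extreme points~\cite{Dub}; Dobbins~\cite{Dob} proves a balanced version.) Each of these faces is the subdifferential at a nearby point. In the directions orthogonal to the face, $f$ is differentiable at that point, and one set of function values verifies these components for all subgradients in the face. We then recurse inside the two faces. Each level of the recursion costs $O(n)$ values in total. Since the weights halve at every level, logarithmically many levels suffice. Below we carry this out for arbitrary convex functions and approximate values.

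\subsection{Certificates of optimality}

Fix an integer $J$ and numbers $\beta,\gamma\in(0,1/2]$ and $\sigma_0>0$, and put $\sigma_j:=(\beta\gamma)^j\sigma_0$.

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} for a point $x$ and a subspace $V$ is a rooted binary tree. Each node $v$ carries a point $x_v$, a subspace $V_v$ with orthogonal projection $\Pi_v$, and a vector $u_v$ with $\nrm{u_v}\leq2$. The root carries $x$, $V$, and $0$. A node $v$ of depth $j$ is a leaf if $V_v=\{0\}$ or $j=J$. Otherwise it has two children $w,w'$ such that:
\begin{enumerate}
\item[(i)] $V_w,V_{w'}\subseteq V_v$, $\ \dim V_w+\dim V_{w'}\leq\dim V_v$, and $x_w,x_{w'}\in B(x_v,\sigma_j)$;
\item[(ii)] $\nrm{\Pi_v(\frac12(u_w+u_{w'})-u_v)}\leq\beta$;
\item[(iii)] for every $e$ in a specified orthonormal basis of $V_v\cap V_w^\perp$,
\[
f(x_w\pm\gamma\sigma_je)-f(x_w)\leq\gamma\sigma_j\big(\pm\ip{u_w}e+2\beta\big),
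\]
and likewise for $w'$.
\end{enumerate}
\end{definition}

Only (iii) involves $f$. By (i) the dimensions at each depth add up to at most $n$, so (iii) refers to $O(nJ)$ values of $f$ in total.

\begin{lemma}\label{lem:sound}
If $(x,V)$ has a certificate, then for all $y\in x+V$,
\[
f(y)\geq f(x)-\big(7\sqrt n\,\beta J+3n2^{-J}\big)\nrm{y-x}-4\sigma_0 .
\]
\end{lemma}
\begin{proof}
For a leaf $v$, let $g_v$ be a subgradient of $f$ at $x_v$. For an internal node, let $g_v$ be the average of the vectors of its two children. If $v$ has depth $j$, then the points of all leaves below it are within $2\sigma_j$ of $x_v$. Since $f$ is $1$-Lipschitz, averaging their subgradient inequalities gives
\begin{equation}\label{eq:avg}
f(y)\geq f(x_v)+\ip{g_v}{y-x_v}-4\sigma_j\qquad\text{for all }y\in\R^n .
\end{equation}
Let $w$ be a child of $v$. Combining~\eqref{eq:avg} for $w$ with (iii) gives $|\ip{g_w-u_w}e|\leq6\beta$ for each basis vector $e$, because $\sigma_{j+1}=\beta\gamma\sigma_j$. Put $\delta_v:=\nrm{\Pi_v(g_v-u_v)}$. Then $\nrm{\Pi_v(g_w-u_w)}\leq\delta_w+6\sqrt n\,\beta$, and (ii) yields
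\[
\delta_v\leq\tfrac12(\delta_w+\delta_{w'})+7\sqrt n\,\beta .
\]
Leaves with $V_v=\{0\}$ have $\delta_v=0$. There are at most $n$ other leaves, and each has depth $J$ and $\delta_v\leq3$. So the root has $\delta_v\leq7\sqrt n\,\beta J+3n2^{-J}$. Now apply~\eqref{eq:avg} to the root.
\end{proof}

\subsection{Finding a certificate}

A \emph{$\xi$-tangent} of $\phi$ at $x$, on a ball $B$, is an affine function $\lambda$ with $\lambda\leq\phi$ on $B$ and $\lambda(x)\geq\phi(x)-\xi$. When Lemma~\ref{lem:jordan} succeeds, \eqref{eq:gauge} shows that $\ip g\cdot-\xi D$ is a $4\xi D$-tangent of $f$ at $x$ on $B(0,D)$. This is the only quantum step in the algorithm.

We need two variants of the center-of-gravity method; the first is a form of the accuracy certificates of~\cite{NOR}. They use the following facts about a convex body $Q\subseteq\R^k$ with centroid $y$ and covariance matrix $\Sigma$, where $E_Q:=\Sigma^{1/2}B(0,1)$. First, $y+E_Q\subseteq Q\subseteq y+(k+1)E_Q$~\cite{KLS}. Second, a halfspace that meets $y+tE_Q$ contains at least a fraction $1/e-t$ of the volume of $Q$~\cite{BV}.

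\begin{lemma}\label{lem:cut}
Let $\phi$ be convex on a ball $B\subseteq\R^k$ with $\max\phi-\min\phi\leq H$. Suppose we can obtain $\xi$-tangents of $\phi$, where $\xi\leq H/2$.
\begin{enumerate}
\item[(a)] With $O(k\log(H/\xi))$ tangents we can find $x\in B$ and a convex combination $\lambda$ of these tangents such that $\min_B\lambda\geq\phi(x)-5\xi$.
\item[(b)] Let $\xi\leq\theta\leq H/2$ and suppose $\min\phi\leq\theta$. With $O(k\log^2(kH/(\theta\delta)))$ tangents we can find a point $y$ and an ellipsoid $E$ centered at $0$ such that, with probability at least $1-\delta$,
\[
y+E\subseteq\{x\in B:\phi(x)\leq3\theta\}\quad\text{and}\quad\{x\in B:\phi(x)\leq\theta\}\subseteq y+200k^{3/2}E .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start with $Q=B$. In step $i$, take a tangent $\lambda_i$ at the centroid $x_i$ of $Q$. If $\lambda_i$ is constant we are done. Otherwise intersect $Q$ with $\{\lambda_i\leq\lambda_i(x_i)\}$. Let $\mu:=\xi/H$. After $O(k\log(1/\mu))$ steps, $\mathrm{vol}\,Q<\mu^k\,\mathrm{vol}\,B$. Let $y^*$ minimize $\max_i\lambda_i$ over $B$, with value $M$. Some point $y\in(1-\mu)y^*+\mu B$ was cut off, say in step $i$. Then
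\[
\phi(x_i)-\xi\leq\lambda_i(y)\leq(1-\mu)M+\mu(\phi(x_i)+H),
\]
so $M\geq\phi(x_i)-4\xi$. Take for $x$ the centroid $x_j$ with the smallest $\lambda_j(x_j)$, which has $\phi(x)\leq\phi(x_i)+\xi$. By the minimax theorem, some convex combination of the tangents has minimum $M$ on $B$.

(b) We maintain a convex body $Q\supseteq\{\phi\leq2\theta\}$, starting from $B$. Let $y$ be its centroid. Take a tangent $\lambda$ at $x=y+\Sigma^{1/2}u/10$, where $u$ is a uniform unit vector. If $\lambda(x)>2\theta$, intersect $Q$ with $\{\lambda\leq2\theta\}$, which removes at least a quarter of its volume. The set $\{\phi\leq2\theta\}$ contains a translate of $(\theta/H)B$, so there are $O(k\log(H/\theta))$ cuts. Stop after $N$ consecutive samples without a cut, and output $y$ and $E:=E_Q/(100\sqrt k)$. The second inclusion then holds.

Suppose that $\phi>3\theta$ at some point of $y+E$. By convexity, $\phi>3\theta$ on the part of $B$ in some halfspace containing that point. A sample lands in this halfspace with probability at least $\Pr[u_1\geq1/(10\sqrt k)]\geq1/4$, and it then causes a cut. So for each $Q$, we stop wrongly with probability at most $(3/4)^N$. It suffices to take $N=O(\log(kH/(\theta\delta)))$.
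\end{proof}

The next lemma is the robust form of the midpoint decomposition.

\begin{lemma}\label{lem:split}
Let $\beta,\delta\in(0,1/2]$ and $\alpha:=\beta/6$. There are $\gamma,\xi\geq(\beta\delta/n)^{O(1)}$, with $\gamma\leq1/2$ and depending only on $n,\beta,\delta$, such that the following holds for $1\leq k\leq n$. Let $\phi:\R^k\to\R$ be convex and $3$-Lipschitz, with $\phi\geq\phi(0)-\alpha$ on $B(0,1)$. From $O(k\log^2(n/(\beta\delta)))$ $\xi$-tangents on $B(0,1)$ we can find, with probability at least $1-\delta$, points $y_1,y_2\in B(0,3/4)$, vectors $p_1,p_2$, and subspaces $U_1,U_2$ such that
\[
\nrm{p_1+p_2}\leq2\beta,\qquad\dim U_1+\dim U_2\geq k,
\]
and for $i=1,2$,
\begin{align}
\phi(y)&\geq\phi(y_i)+\ip{p_i}{y-y_i}-\alpha\beta\gamma&&\text{for all }y\in B(0,1),\label{eq:below}\\
\phi(y)&\leq\phi(y_i)+\ip{p_i}{y-y_i}+\alpha\beta\gamma&&\text{for all }y\in y_i+(U_i\cap B(0,\gamma)).\label{eq:above}
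\end{align}
\end{lemma}
\begin{proof}
Set
\[
t:=\frac{\alpha^2\beta\delta}{12000\,n^4},\qquad\theta:=\frac{10n^{3/2}t^2}{\alpha\delta},\qquad\gamma:=\frac t{400n^2},\qquad\xi:=\frac{t^2}{20},
\]
so that $3\theta\leq\alpha\beta\gamma$. The function
\[
\psi(z):=\min_{\nrm y\leq1/2}\big(\phi(y+z)+\phi(y)\big)
\]
is convex and $3$-Lipschitz. Choose $z$ uniformly from $[-\alpha/\sqrt k,\alpha/\sqrt k]^k$. By Lemma~\ref{lem:laplace}, with probability at least $1-\delta/3$ we have $\Delta^{(t)}\psi(z)\leq9n^{3/2}/(\alpha\delta)$. Assume this from now on.

Apply Lemma~\ref{lem:cut}(a) to $y\mapsto\phi(y+z)+\phi(y)$ on $B(0,1/2)$. Each of its $2\xi$-tangents is obtained as a sum of two $\xi$-tangents of $\phi$. We get affine functions $\lambda_1,\lambda_2$ that are at most $\phi$ on $B(0,1)$ and satisfy
\begin{equation}\label{eq:dual}
\lambda_1(y+z)+\lambda_2(y)\geq\psi(z)-10\xi\qquad\text{for all }\nrm y\leq1/2 .
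\end{equation}
Let $p_i$ be the gradient of $\lambda_i$. The left side of~\eqref{eq:dual} is at most $2\phi(0)+3\alpha$ at $y=0$, and the right side is at least $2\phi(0)-3\alpha$. Hence $\nrm{p_1+p_2}/2\leq6\alpha=\beta$.

Let $B_i:=\{y\in B(0,3/4):\phi(y)-\lambda_i(y)\leq\theta\}$. We show that there is no direction in which both $B_1$ and $B_2$ are thin. For $\nrm{z'}\leq1/4$, let $y'$ attain the minimum in $\psi(z')$. By~\eqref{eq:dual},
\[
0\leq(\phi-\lambda_1)(y'+z')+(\phi-\lambda_2)(y')\leq\psi(z')-\psi(z)-\ip{p_1}{z'-z}+10\xi=:\Gamma(z').
\]
For each coordinate $l$ we have $\Gamma(z+te_l)+\Gamma(z-te_l)\leq t^2\Delta^{(t)}\psi(z)+20\xi\leq\theta$. Both terms are nonnegative, so each is at most $\theta$. Thus for $z'=z\pm te_l$ we have $y'+z'\in B_1$ and $y'\in B_2$, that is, $z\pm te_l\in B_1-B_2$. In every direction, the widths of $B_1$ and $B_2$ therefore add up to at least $2t/\sqrt k$.

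In particular $B_i$ is nonempty. Since $\lambda_i\leq\phi$ on $B(0,1)$, this implies $\nrm{p_i}\leq3+4\theta\leq4$. Apply Lemma~\ref{lem:cut}(b) to $\phi-\lambda_i$ on $B(0,3/4)$, with $H=11$ and failure probability $\delta/3$, to obtain $y_i$ and $E_i$. Let $U_i$ be spanned by the semi-axes of $E_i$ that have length at least $\gamma$. Then $\phi\leq\lambda_i+3\theta$ on $y_i+(U_i\cap B(0,\gamma))$. Together with $\phi\geq\lambda_i$, this gives~\eqref{eq:below} and~\eqref{eq:above}.

Finally, suppose $\dim U_1+\dim U_2<k$. Then some direction is orthogonal to both subspaces. In that direction each $B_i$ has width less than $400k^{3/2}\gamma\leq t/\sqrt k$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:opt}
There is a constant $C_1$ such that for $\eta\leq r$ and $\eps\leq2^{-C_1\ell^2}R$, the problem $\OPT_\eta$ can be solved with error $0$ using $O(n\ell^5)$ quantum queries to a $\MEM_\eps$ oracle. The answer comes with a certificate that a deterministic classical algorithm can check using $O(n\ell^3)$ queries to the same oracle.
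\end{theorem}
\begin{proof}
Let $\mu$ be the minimum of $f$ on $c+c^\perp$, attained at $x^*$. Then $1/R\leq\mu\leq1$, $\nrm{x^*-c}\leq R$, and $\max_{x\in K}\ip cx=1/\mu$. Set
\[
\omega:=\frac\eta{4R^2},\quad\sigma_0:=\frac\omega8,\quad J:=\Big\lceil\log_2\frac{24nR}\omega\Big\rceil,\quad\beta:=\frac\omega{56R\sqrt n\,J},\quad\delta:=\frac1{6nJ},
\]
and take $\alpha,\gamma,\xi$ from Lemma~\ref{lem:split}. Then $J=O(\ell)$ and $\xi\sigma_J\geq2^{-O(\ell^2)}$.

\emph{Checking.} Suppose we are handed a point $x\in c+c^\perp$ with $\nrm{x-c}\leq R$ and an alleged certificate for $(x,c^\perp)$. All conditions except (iii) can be checked without queries. For (iii), evaluate each value of $f$ to within $\sigma_J/4$, and require that the estimates satisfy (iii) with $\beta$ in place of $2\beta$. This takes $O(nJ\ell^2)$ queries. If the check passes, then (iii) is true. If (iii) is true with $\beta/2$ in place of $2\beta$, then the check passes.

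When the check passes, Lemma~\ref{lem:sound} with $y=x^*$ gives $\mu\geq f(x)-\omega$. Compute $a\in[f(x),f(x)+\omega]$ and output $x/a$. This point lies in $K$, and its objective value is $1/a\geq1/\mu-2\omega R^2=1/\mu-\eta/2$. When the check fails, we give up. So the algorithm is never wrong, regardless of how the certificate was produced.

\emph{Finding.} We build the tree from the root, keeping the invariant that every node $v$ of depth $j$ satisfies
\begin{equation}\label{eq:inv}
f(x_v+y)\geq f(x_v)+\ip{u_v}y-\alpha\sigma_j\qquad\text{for all }y\in V_v\cap B(0,\sigma_j).
\end{equation}
For the root, apply Lemma~\ref{lem:cut}(a) to $f$ on the ball of radius $R$ around $c$ in $c+c^\perp$. This gives a point $x$ with $f(x)\leq\mu+\alpha\sigma_0$, so~\eqref{eq:inv} holds.

At an internal node $v$, apply Lemma~\ref{lem:split} on the space $V_v$ to
\[
\phi(y):=f(x_v+\sigma_jy)/\sigma_j-\ip{u_v}y .
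\]
Its hypotheses follow from~\eqref{eq:inv} and $\nrm{u_v}\leq2$, and $\xi\sigma_j$-tangents of $f$ give $\xi$-tangents of $\phi$. Let the $i$th child $w$ carry
\[
x_w:=x_v+\sigma_jy_i,\qquad V_w:=V_v\cap U_i^\perp,\qquad u_w:=\Pi_vu_v+p_i .
\]
Conditions (i) and (ii) are immediate. Inequality~\eqref{eq:above} gives (iii) with $\alpha\beta\leq\beta/2$ in place of $2\beta$. Inequality~\eqref{eq:below} gives $f(x_w+y)\geq f(x_w)+\ip{u_w}y-\alpha\sigma_{j+1}$ for all $y\in V_v\cap B(0,\sigma_j/4)$. This implies~\eqref{eq:inv} for $w$. Since $u_w\in V_v$ and $f$ is $1$-Lipschitz, it also implies $\nrm{u_w}\leq1+4\alpha\beta\gamma\leq2$.

Each depth uses $O(n\ell^2)$ tangents, so $O(n\ell^3)$ are used in total, all inside $B(0,R+2)$. By Lemma~\ref{lem:jordan}, with $O(\ell^2)$ queries per tangent, all of them are valid except with probability $1/6$. There are at most $nJ$ internal nodes, so Lemma~\ref{lem:split} fails somewhere with probability at most $1/6$. We give up if the query budget is exceeded. With probability at least $2/3$ we obtain a certificate that passes the check.
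\end{proof}

\section{Discussion and future work}

Our results leave the following questions open.
\begin{itemize}
\item Theorem~\ref{thm:small} becomes trivial when $\eps$ is polynomially small in $\rho$. For an exact oracle and $0<\rho<1/3$, we only know that the complexity of separation lies between $\Omega(\ell)$ and the bounds of Theorem~\ref{thm:sep}. What is its true dependence on $\rho$?
\item Our certificates use $\Theta(\ell)$ different scales, which is why Theorem~\ref{thm:opt} needs $O(\ell^2)$ bits of precision. Are there certificates of size $\Ot(n)$ for an oracle with only $O(\ell)$ bits?
\item The algorithm of Theorem~\ref{thm:opt} is never wrong, but it may give up. Does an exact quantum algorithm, which must answer correctly with probability~$1$, need nearly $n^2$ membership queries to optimize?
\item We have not tried to bound the number of gates. Can zero-error optimization be done with $\Ot(n)$ queries and the $\Ot(n^3)$ additional operations of~\cite{AGGW}?
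\end{itemize}

\end{document}
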